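# Ordered Risks without an Upper Bound: Exact Confidence from the Exponential Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expectation over a set of reweightings of a sample as an upper confidence bound for the mean, when no bound on the support, variance or scale is known. For the conditional value-at-risk of batch means, we show that the exponential distribution is exactly least favourable among all log-concave distributions, at every sample size. This gives a convex confidence bound with an explicit, attained worst-case level and, to first order, the width $z\sigma/\sqrt n$ of the central limit theorem. The exponential distribution is also exactly least favourable for Student's statistic and for Kullback–Leibler, $\chi^2$, Hellinger and empirical likelihood balls, once the sample size exceeds a threshold that does not depend on the distribution. Both results come from a comparison principle: making the data more skewed by a convex transformation can only lower the confidence. A special case is a sharp version of Grünbaum's inequality for sample means.

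## I. Introduction

Distributionally robust optimization replaces an unknown expected loss by its worst case over an ambiguity set. For a divergence ball around the empirical distribution, Duchi, Glynn and Namkoong [1] and Lam [2] showed that a radius of order $1/n$ reproduces the confidence bound of the central limit theorem. Their guarantee is asymptotic.

Coppens and Patrinos [3] started a finite-sample version of this theory for permutation invariant ambiguity sets, under the name *ordered risk minimization*. They add a known upper bound on the loss to the sample. In their regression and classification experiments, however, they drop this bound and let the largest observation take its place, which their guarantee does not cover. We determine the worst-case confidence of such data-only bounds.

Some assumption is unavoidable [4], and the sharpest existing results ask the user for a number. When the support is known, Gaffke's bound [5] is now known to be valid and asymptotically efficient [6]; see also [7]. Ramdas and Martinez-Taboada [8] obtain the Gaussian width for unbounded data from a sub-Gaussian parameter or a moment bound. A shape constraint such as log-concavity requires no such number. Barlow and Proschan [9] compared lifetimes with the exponential distribution to obtain conservative confidence limits, and shape-constrained confidence bands give conservative intervals for moments [10], [11]. To our knowledge, no bound for a log-concave mean was known to have both an exact finite-sample level and the width of the central limit theorem.

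We prove two main results.

1. For the average of the largest batch means, the exponential distribution is least favourable among log-concave distributions at **every** sample size (Theorem 5). The calibrated bound has the width of the central limit theorem, uniformly over the class (Theorem 6).
2. For the usual smooth divergence balls and for Student's statistic, the probability of missing the mean is monotone in van Zwet's skewness order [12] for all $n\ge n_0$ (Theorem 9). The class of distributions allows several modes and polynomial tails. This identifies the smallest valid radius, with no remainder term (Corollary 10). We do not obtain a numerical value for $n_0$.

The effect of shape on Student's statistic is an old subject. Hotelling [13] and van Zwet [12] compared its extreme tails, and Efron [14] treated symmetric data. Edgeworth expansions [15] show that the first correction to its level is proportional to the skewness. They cannot identify a least favourable distribution, because their remainder exceeds the difference between two nearby distributions. We instead differentiate the exact probability along a path of distributions.

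Section II states the problem and Section III develops the comparison principle. Section IV calibrates the bounds, and Section V gives examples.

*Notation.* Let $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$, and let $\Delta^n$ be the probability simplex. The standard normal cdf is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. The variable $E$ is standard exponential, and $\Gamma_b$ is a sum of $b$ independent copies of $E$. All data distributions have a finite mean, a bounded density $f$, a cdf $F$, and a locally absolutely continuous quantile function $Q$ with derivative $q=1/(f\circ Q)$. *Standardized* means mean zero and variance one.

## II. Problem Statement

Let $Z_1,\dots,Z_n$ be iid copies of $Z$, with sample mean $\bar Z$. As in [3], $Z$ is the loss of a fixed decision, so all guarantees are point-wise in the decision. Given a compact convex set $\mathcal A$ of weight vectors that sum to one, define the risk and its *miss probability* by
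$$
\rho(z)=\max_{\mu\in\mathcal A}\sum_{i=1}^n\mu_iz_i,\qquad 
\delta_\rho(Z)=\mathbb P\big[\rho(Z_1,\dots,Z_n)<\mathbb EZ\big].
$$
The miss probability is unchanged by increasing affine maps of $Z$. The *calibration problem* is to find its supremum over a class of distributions, and then to choose $\mathcal A$ so that this supremum is at most $\delta$.

Following [12], write $Z^0\preceq Z^1$ if $Z^1$ is distributed as an increasing convex function of $Z^0$. Equivalently, $q_1/q_0$ is nondecreasing. We use three classes.

- $\mathcal L$ contains the distributions with a log-concave density. Equivalently, $1/q$ is concave [16].
- $\mathcal B$ contains the *bi-log-concave* distributions, for which $F$ and $1-F$ are log-concave. Equivalently, $uq(u)$ is nondecreasing and $(1-u)q(u)$ is nonincreasing. It includes $\mathcal L$ as well as multimodal distributions [10].
- $\mathcal R_\Lambda$ contains the distributions for which, for some $c>0$ and almost every $u$,
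$$c\le q(u)\le c\,\Lambda\min(u,1-u)^{-6/5}.\tag{1}$$

For $Z\in\mathcal B$ and $c=q(1/2)/2$, the two monotonicity conditions give
$$c\le q(u)\le c/\min(u,1-u).\tag{2}$$
Hence $\mathcal L\subset\mathcal B\subset\mathcal R_1$. The same conditions say that $-E\preceq Z\preceq E$.

It is therefore enough to show that $\delta_\rho$ is monotone for $\preceq$. The worst case is then
$$\delta_\rho(E)=\mathbb P[\Gamma_n\,\rho(\nu)<1],\tag{3}$$
where $\nu$ is uniform on $\Delta^n$ and independent of $\Gamma_n$. This number can be tabulated without data.

## III. Statistical Framework

Call $\rho$ *admissible* if $\bar\mu=\max_{\mu\in\mathcal A}\|\mu\|_\infty<1$ and $\mathcal A$ is invariant under a group of permutations that acts transitively on $[n]$. For a centred variable $Y$, define
$$P(y)=\mathbb P[\rho(y,Y_2,\dots,Y_n)<0],\qquad m=-P'.$$
We call $m$ the *influence* of one observation. The first lemma shows that it exists almost everywhere and is bounded.

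**Lemma 1.** *Let $\rho$ be admissible, and let $Y_2,\dots,Y_n$ be independent with possibly different densities, all bounded by $K$. Then $P$ is Lipschitz with constant $nK\bar\mu/(1-\bar\mu)$.*

*Proof.* The set $C_y=\{x:\rho(y,x)<0\}$ is convex. Put $d=|y-y'|\bar\mu/(1-\bar\mu)$. Every $\mu\in\mathcal A$ satisfies $\mu_1(y'-y)\le(1-\mu_1)d$, so $C_y-d\mathbf 1\subset C_{y'}$. Translating a convex set by $d$ along one coordinate changes its probability by at most $Kd$, because its sections in that direction are intervals. Translating each coordinate in turn gives $P(y')\ge P(y)-nKd$. Now exchange $y$ and $y'$. ∎

The influence determines how the miss probability changes when the data are deformed.

**Proposition 2.** *Let $\rho$ be admissible. Let $Y^s$ be centred variables, indexed by an open interval, with quantile functions $Q_s$ and densities bounded locally uniformly in $s$. Fix $s$ and write $Y=Y^s$. Suppose that, for a continuous function $h$,*
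$$\frac{Q_{s'}-Q_s}{s'-s}\to h\circ Q_s\quad\text{as }s'\to s,$$
*both in $L^1(0,1)$ and locally uniformly. Then*
$$\frac{d}{ds}\delta_\rho(Y^s)=-n\,\mathbb E[h(Y)m(Y)].\tag{4}$$
*In particular, every centred $Y$ satisfies*
$$\mathbb E[Y\,m(Y)]=0.\tag{5}$$

*Proof.* Change the coordinates from distribution $s$ to distribution $s'$ one at a time, and integrate by parts. This gives
$$\frac{\delta_\rho(Y^{s'})-\delta_\rho(Y^s)}{s'-s}=-\sum_{i=1}^n\int m_i\,\omega\,dy,\qquad \omega=\frac{F_s-F_{s'}}{s'-s}.$$
Here $m_i=-P_i'$, and $P_i(y)$ is the miss probability when coordinate $i$ equals $y$, the earlier coordinates have distribution $s'$, and the later ones have distribution $s$.

The boundary of a convex set is Lebesgue null. Weak convergence and transitivity therefore give $P_i\to P$ pointwise. By Lemma 1 the $m_i$ are uniformly bounded, so $m_i\to m$ weak-$*$ in $L^\infty$. It remains to prove that $\omega\to hf_s$ in $L^1$.

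Let $y=Q_s(u)$, where $Q_s$ is differentiable at $u$, and put $u'=F_{s'}(y)$. Then $u'\to u$ and
$$Q_s(u)-Q_s(u')=Q_{s'}(u')-Q_s(u')=(s'-s)\big(h(y)+o(1)\big).$$
Hence $\omega(y)\to h(y)f_s(y)$ for almost every $y$ in the support of $Y$. Moreover,
$$\|\omega\|_1=\|Q_{s'}-Q_s\|_1/|s'-s|\to\|hf_s\|_1.$$
By Fatou's lemma, the integral of $|\omega|$ outside the support tends to zero. Scheffé's lemma then gives convergence in $L^1$, which proves (4).

For (5), take $Y^s=e^sY$. The miss probability is constant along this path, and $h(y)=y$. ∎

This leads to a criterion for monotonicity.

**Proposition 3.** *Let $\rho$ be admissible, and let $\mathcal C$ be $\mathcal L$ or $\mathcal R_\Lambda$. Suppose that every standardized $Y\in\mathcal C$ satisfies*
$$\operatorname{Cov}\big(h(Y),m(Y)\big)\le0\quad\text{for all convex }h\text{ with }\mathbb E|h(Y)|<\infty,\tag{6}$$
*where $h$ is defined on the interior of the support. Then $\delta_\rho(Z^0)\le\delta_\rho(Z^1)$ whenever $Z^0\preceq Z^1$ in $\mathcal C$.*

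*Proof.* By scaling, (6) holds for all centred $Y\in\mathcal C$. For $s\in[0,1]$, define a centred $Y^s$ by
$$\frac1{q_s}=\frac{1-s}{q_0}+\frac s{q_1}\quad\text{if }\mathcal C=\mathcal L,\qquad q_s=(1-s)q_0+sq_1\quad\text{if }\mathcal C=\mathcal R_\Lambda.$$
Each path stays in its class. In both cases $\min(q_0,q_1)\le q_s\le q_0+q_1$ and $|\partial_sq_s|\le q_s/\min(s,1-s)$. By dominated convergence, Proposition 2 applies for $0<s<1$, and $s\mapsto Q_s$ is continuous from $[0,1]$ to $L^1$. Since $\{\rho<0\}$ is convex, $s\mapsto\delta_\rho(Y^s)$ is continuous on $[0,1]$.

The velocity $h$ satisfies $\mathbb Eh(Y^s)=0$ and $h'\circ Q_s=\partial_sq_s/q_s$. With $x=q_1/q_0$, this ratio equals
$$\frac{x-1}{(1-s)x+s}\qquad\text{or}\qquad\frac{x-1}{1-s+sx},$$
respectively. Both expressions increase with $x$, and $x$ is nondecreasing in $u$. So $h$ is convex, and (4) and (6) show that the derivative of $\delta_\rho(Y^s)$ is nonnegative. ∎

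We now give a family of risks that satisfies (6) at every sample size. Let $n=Nb$ and divide the sample into $N$ batches of size $b$. For $k\in[N]$, put
$$\rho_{b,k}(z)=\text{the average of the $k$ largest batch means}.\tag{7}$$
This is an empirical conditional value-at-risk of the batch means. Its ambiguity set consists of the $\mu\in\Delta^n$ that are constant on batches and bounded by $1/(kb)$. It is admissible when $kb\ge2$.

**Lemma 4.** *If $Y\in\mathcal L$ is centred and $kb\ge2$, then the influence of $\rho_{b,k}$ is log-concave.*

*Proof.* We use Prékopa's theorem [17]: the image of a log-concave density under a nonzero linear functional has a log-concave density. In particular, batch sums are log-concave.

The sum of the first batch is $y+W$, where $W=Y_2+\dots+Y_b$. Let $S_1\ge\dots\ge S_{N-1}$ be the other batch sums, and set $S_N=-\infty$. The $k$ largest batch sums add up to $\sum_{j<k}S_j+\max(y+W,S_k)$. Therefore
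$$P(y)=\mathbb P\Big[-W-\sum_{j<k}S_j>y,\quad \sum_{j\le k}S_j<0\Big].$$
The density of $(Y_2,\dots,Y_b,S_1,\dots,S_{N-1})$ is a product of log-concave functions restricted to a convex cone. It remains log-concave when restricted to $\{\sum_{j\le k}S_j<0\}$. The function $m$ is the image of this restricted density under $-W-\sum_{j<k}S_j$, which is a nonzero linear functional because $kb\ge2$. ∎

Combining this lemma with (5) gives the first main result.

**Theorem 5.** *Let $n=Nb$ and $k\in[N]$. If $Z^0\preceq Z^1$ are log-concave, then $\delta_{\rho_{b,k}}(Z^0)\le\delta_{\rho_{b,k}}(Z^1)$. Consequently,*
$$\max_{Z\in\mathcal L}\ \mathbb P\big[\rho_{b,k}(Z_1,\dots,Z_n)<\mathbb EZ\big]=\delta(N,b,k),$$
*where $\delta(N,b,k)$ is the probability that the $k$ largest of $N$ independent copies of $\Gamma_b$ sum to less than $kb$. The exponential distribution attains the maximum.*

*Proof.* If $kb=1$, the miss probability is $\mathbb P[Z<\mathbb EZ]^n$, and the comparison follows from Jensen's inequality.

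Let $kb\ge2$. We verify (6) with the classical sign-change argument of [18], [19]. Put $K=m-\mathbb Em(Y)$. By (5), $K(Y)$ is orthogonal to all affine functions of $Y$. By Lemma 4, the part of the support on which $K>0$ is an interval.

If this interval has empty interior or reaches an end of the support, then some nonzero affine function $l$ satisfies $lK\ge0$ almost everywhere on the support. Orthogonality forces $K(Y)=0$, and (6) holds.

Otherwise, let $l$ be the affine function that agrees with $h$ at the two endpoints. Convexity gives $(h-l)K\le0$, so
$$\operatorname{Cov}(h(Y),m(Y))=\mathbb E[(h-l)(Y)K(Y)]\le0.$$
Proposition 3 now gives the comparison. The last claims follow from $Z\preceq E$ and $E\in\mathcal L$. ∎

Applying the theorem to $-Z$ gives lower confidence bounds. The choice $b=k=1$ has miss probability $(1-1/e)^n$. No $\mathcal A\subset\Delta^n$ has a smaller worst case, because its risk is at most the sample maximum.

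## IV. Calibration Problem

Theorem 5 solves the calibration problem for (7): take the largest $k$ with $\delta(N,b,k)\le\delta$. We first show that this protection against the exponential distribution costs nothing to first order.

**Theorem 6.** *Fix $\delta\in(0,1/2)$. Let $n=Nb$ with $N\to\infty$ and $b/\log N\to\infty$, and calibrate $k$ as above. Then, with $\sigma^2=\operatorname{Var}Z$,*
$$\sup_{Z\in\mathcal L}\ \mathbb E\Big|\frac{\sqrt n}{\sigma}\big(\rho_{b,k}(Z_1,\dots,Z_n)-\bar Z\big)-z_\delta\Big|\to0.$$

*Proof.* Take any sequence of standardized log-concave distributions. Let $\zeta_1,\dots,\zeta_N$ be the batch sums divided by $\sqrt b$, and put $x=\sqrt{\log N}$. By (2), the distributions have a common finite exponential moment. Since $x/\sqrt b\to0$, a Taylor expansion gives
$$\log\mathbb Ee^{\theta x\zeta_1}=\big(\theta^2/2+o(1)\big)x^2\quad\text{for every }\theta\in\mathbb R.\tag{8}$$

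Fix $c>0$ and let $j=\lceil c\sqrt N/x\rceil$. Let $-L$ be the average of the $j$ smallest $\zeta_i$. We claim that $L/x\to1$ in $L^1$.

First, $e^{xL}\le j^{-1}\sum_ie^{-x\zeta_i}$. Jensen's inequality and (8) give
$$x\,\mathbb EL\le\log(N/j)+\big(\tfrac12+o(1)\big)x^2=(1+o(1))x^2.$$
Next, fix $\theta\in(0,1)$. By (8) and the Gärtner–Ellis theorem [20, Thm. 2.3.6], $\mathbb P[\zeta_1<-\theta x]\ge N^{-\theta^2/2-o(1)}$. The number of $\zeta_i$ below $-\theta x$ is thus binomial with a mean of larger order than $j$. Hence $L\ge\theta x$ with probability tending to one. Since $L\ge-\bar\zeta$ and $\mathbb E\bar\zeta^2=1/N$, it follows that $\mathbb E[1-L/x]_+\to0$. Together with the bound on $\mathbb EL$, this proves the claim.

Therefore
$$\sqrt n\,(\rho_{b,N-j}-\bar Z)=\frac{j\sqrt N}{N-j}(L+\bar\zeta)\to c\quad\text{in }L^1.\tag{9}$$
For exponential data, (9) and the central limit theorem give $\delta(N,b,N-j)\to\Phi(-c)$. The risk increases with $j$. So, for any $0<c_1<z_\delta<c_2$, the calibrated risk eventually exists and lies between the risks given by $c_1$ and $c_2$. Apply (9) to both and let $c_1,c_2\to z_\delta$. ∎

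The bound depends on how the sample is divided into batches. This dependence can be removed, which gives an ordered risk in the sense of [3].

**Corollary 7.** *Fix $\eta\in(0,1)$ and calibrate $k$ at level $(1-\eta)\delta$. For a uniformly random permutation $\pi$, put*
$$\rho^\eta(z)=\max\big\{\mathbb E_\pi[\omega(\pi)\rho_{b,k}(\pi z)]:\ 0\le\omega\le1/\eta,\ \mathbb E_\pi\omega=1\big\}.$$
*This is the risk of a permutation invariant subset of $\Delta^n$, and $\delta_{\rho^\eta}(Z)\le\delta$ for every $Z\in\mathcal L$. Theorem 6 holds for $\rho^\eta$ with $z_{(1-\eta)\delta}$ in place of $z_\delta$.*

*Proof.* The function $\rho^\eta$ is symmetric and is a maximum of convex combinations of the coordinates. If $\rho^\eta<\mathbb EZ$, then $\rho_{b,k}$ misses for more than a fraction $1-\eta$ of the permutations. The expected fraction is at most $(1-\eta)\delta$, so Markov's inequality gives the level. Finally, $|\rho^\eta(z)-t|\le\eta^{-1}\mathbb E_\pi|\rho_{b,k}(\pi z)-t|$ for every $t$. Take $t=\bar Z+z_{(1-\eta)\delta}\,\sigma/\sqrt n$. ∎

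Letting $\eta\to0$ slowly enough recovers $z_\delta$ and keeps the finite-sample guarantee.

We now turn to divergence balls. Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, and finite and smooth on $(0,\infty)$. Assume that $\phi(1)=0$, $\phi''(1)=1$ and
$$t\phi'(t)-\phi(t)\ge\log t\qquad\text{for all }t>0.\tag{10}$$
Let $\rho_r$ be the risk of
$$\mathcal A_r=\Big\{\mu:\ \sum_i\mu_i=1,\ \ \sum_i\phi(n\mu_i)\le r^2/2\Big\}.$$
If $\phi=\infty$ on the negative axis, this is the ambiguity set of [3] with radius $\alpha=r^2/(2n)$, applied to the data alone.

When $\phi''(t)=t^{\beta-2}$ with $\beta>0$, the left side of (10) is $(t^\beta-1)/\beta$, so (10) holds. This covers the Hellinger, Kullback–Leibler and $\chi^2$ divergences. Empirical likelihood, $\beta=0$, gives equality. Taking $\phi(t)=(t-1)^2/2$ on all of $\mathbb R$ gives Student's bound
$$\rho_r=\bar Z+r\hat\sigma/\sqrt n,\qquad \hat\sigma^2=\tfrac1n\sum_i(Z_i-\bar Z)^2.$$

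Convexity gives $\phi(1+w)\ge c\min(w^2,|w|)$ for some $c>0$. For bounded $r$ there is therefore a constant $C$ with
$$\|n\mu-\mathbf 1\|_2\le C\qquad\text{for all }\mu\in\mathcal A_r,\tag{11}$$
and $\rho_r$ is admissible for large $n$. Its influence need not be log-concave. The following substitute for Lemma 4 is proved in Appendix B.

**Proposition 8.** *Let $n\to\infty$ along a sequence, let $r_n\to r>0$, and let $Y^{(n)}\in\mathcal R_\Lambda$ be standardized. Put $M_n(a)=\sqrt n\,m(a\sqrt n)$, where $m$ is the influence of $\rho_{r_n}$ under $Y^{(n)}$. There are uniformly bounded functions $M_n^\circ$ such that:*

1. *$\|M_n-M_n^\circ\|_\infty=o(1/n)$;*
2. *on a neighbourhood of zero, $M_n^\circ$ converges in $C^2$ to a function $M$ with $M''(0)<0$;*
3. *for every $\varepsilon>0$, $\ \limsup_n\sup_{|a|\ge\varepsilon}M_n^\circ(a)<M(0)$.*

These statements are asymptotic, but together with (5) they give an exact inequality.

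**Theorem 9.** *Let $\phi$ be as above, let $\Lambda\ge1$, and let $I\subset(0,\infty)$ be compact. There is $n_0=n_0(\phi,\Lambda,I)$ such that*
$$\delta_{\rho_r}(Z^0)\le\delta_{\rho_r}(Z^1)$$
*for all $n\ge n_0$, all $r\in I$, and all $Z^0\preceq Z^1$ in $\mathcal R_\Lambda$.*

*Proof.* By Proposition 3, it suffices to prove (6) for large $n$. Suppose that it fails along a sequence $n\to\infty$, with radii $r_n\in I$ and standardized variables $Y=Y^{(n)}\in\mathcal R_\Lambda$.

By (1), the densities are uniformly bounded and $\mathbb P[|Y|>x]\le Cx^{-5}$. Pass to a subsequence along which $r_n$ converges and $Y$ converges in distribution to some $Y^\infty$. The limit has a density, and moments up to order four converge. Put
$$\psi(y)=y^2-y\,\mathbb E(Y^\infty)^3-1=(y-y_-)(y-y_+),\qquad y_-<0<y_+.$$
Under the distribution of $Y^\infty$, this polynomial is orthogonal to affine functions.

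*Step 1: the shape of the influence.* Define
$$K_n(y)=n\big(M_n(y/\sqrt n)-\mathbb EM_n(Y/\sqrt n)\big).$$
This is a positive multiple of $m-\mathbb Em(Y)$. By (5),
$$\mathbb EK_n(Y)=\mathbb E[YK_n(Y)]=0.\tag{12}$$
Let $e_n$ be the remainder in the first-order Taylor expansion of $M_n^\circ$ at zero, and let $c_0=-M''(0)/2>0$. By boundedness and part 2 of Proposition 8, $|e_n(a)|\le Ca^2$ on $\mathbb R$, and $ne_n(y/\sqrt n)\to-c_0y^2$ locally uniformly. By part 1, for some numbers $\alpha_n,\beta_n$,
$$K_n(y)=\alpha_n+\beta_ny+ne_n(y/\sqrt n)+o(1),$$
uniformly outside a null set. Equation (12) gives $\alpha_n\to c_0$ and $\beta_n\to c_0\mathbb E(Y^\infty)^3$. Hence
$$K_n\to-c_0\psi\ \text{ locally uniformly},\qquad |K_n(y)|\le C(1+y^2).\tag{13}$$

For a small fixed $\varepsilon$, part 2 also gives $K_n(y)\le C+C|y|-c_0y^2/2$ when $|y|\le\varepsilon\sqrt n$. Since $\mathbb EM_n(Y/\sqrt n)\to M(0)$, part 3 gives $K_n(y)<0$ when $|y|\ge\varepsilon\sqrt n$. Combining these bounds with (13), for every $\eta>0$ and all large $n$,
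$$K_n<0\quad\text{almost everywhere outside }J_\eta=[y_--\eta,\,y_++\eta].\tag{14}$$

*Step 2: hinge functions.* By (12),
$$\Psi_n(t):=\mathbb E\big[[Y-t]_+K_n(Y)\big]=\mathbb E\big[[t-Y]_+K_n(Y)\big].$$
So (14) gives $\Psi_n\le0$ outside $J_\eta$. On $J_\eta$, (13) gives $\Psi_n\to-c_0\Psi$ uniformly, where
$$\Psi(t)=\mathbb E\big[[Y^\infty-t]_+\psi(Y^\infty)\big].$$

We claim that $\Psi>0$ on $[y_-,y_+]$. Subtract from $[y-t]_+$ the affine function that agrees with it at $y_-$ and $y_+$. This leaves $\Psi(t)$ unchanged and makes the integrand nonnegative. For $y_-<t<y_+$, the integrand is positive except at $y_\pm$. For $t=y_+$, it is positive on $(y_+,\infty)$. That set has positive probability, because $\mathbb E[(Y^\infty-y_-)^2(Y^\infty-y_+)]=0$. The case $t=y_-$ is symmetric.

By continuity, $\Psi>0$ on $J_\eta$ for small $\eta$. Thus $\Psi_n\le0$ on all of $\mathbb R$ for large $n$. Every convex $h$ is an affine function plus a nonnegative mixture of the functions $[y-t]_+$ with $t\ge0$ and $[t-y]_+$ with $t<0$. Since $m$ is bounded, Fubini's theorem gives (6), a contradiction. ∎

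**Corollary 10.** *Fix $\delta\in(0,1/2)$. For $n\ge n_0(\phi,\delta)$,*
$$\inf\Big\{r:\ \sup_{Z\in\mathcal B}\delta_{\rho_r}(Z)\le\delta\Big\}=\inf\big\{r:\ \mathbb P[\Gamma_n\rho_r(\nu)<1]\le\delta\big\}.$$
*The same holds with $\mathcal L$ in place of $\mathcal B$, and the common value tends to $z_\delta$.*

*Proof.* Lemma 12 in Appendix A gives $\delta_{\rho_r}(E)\to\Phi(-r)$. Miss probabilities decrease with $r$, so by (3) the right side tends to $z_\delta$. Apply Theorem 9 with $\Lambda=1$, $I=[z_\delta/2,2z_\delta]$ and $Z^1=E$. ∎

## V. Case Studies

### A. Linear losses

Let $\xi$ be a log-concave random vector with unknown mean, covariance and support. Every nonconstant loss that is affine in $\xi$ belongs to $\mathcal L$. Examples include portfolio losses and linear state constraints of a linear system driven by $\xi$. Theorem 5 therefore applies to each fixed decision, in any dimension.

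Without batching, Rényi's representation of exponential order statistics gives the exact worst case for the average of the $k$ largest observations:
$$\delta(n,1,k)=\mathbb P\Big[\sum_{j=1}^n\frac{E_j}{\max(j,k)}<1\Big],$$
where the $E_j$ are independent standard exponentials.

### B. Grünbaum's inequality for sample means

Taking $k=N$ in Theorem 5 gives the sharp inequality
$$\mathbb P[\bar Z\ge\mathbb EZ]\ge e^{-n}\sum_{j=0}^{n-1}\frac{n^j}{j!}\qquad\text{for all }Z\in\mathcal L,\ n\ge1.$$

There is also a sharp version in each dimension. Let $Z$ be a nonzero linear functional of a uniform point in a convex body in $\mathbb R^d$. By the Brunn–Minkowski inequality, $1-(1-F)^{1/d}$ is convex on the support of $Z$. This function maps $Z$ to a variable $V\sim\mathrm{Beta}(1,d)$, so $Z\preceq V$.

Hence every closed half-space that contains the centroid contains the mean of $n$ independent uniform points with probability at least $\mathbb P[\bar V\ge1/(d+1)]$. Equality holds for a cone cut parallel to its base. For $n=1$ this is Grünbaum's bound $(d/(d+1))^d$ [21].

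### C. Student's statistic

Theorem 9 allows reference distributions with heavier tails. Every lognormal distribution, and every Pareto distribution with tail index at least five, belongs to some $\mathcal R_\Lambda$. For $n\ge n_0$, a one-sided Student bound calibrated under such a distribution is valid for every member of $\mathcal R_\Lambda$ that precedes it in the order $\preceq$.

The restriction on $n$ cannot simply be dropped from Theorem 9. Take $n=2$ and $\vartheta=1-\varepsilon$. For a suitable radius, Student's bound misses exactly when $\max(Y_1,Y_2)+\vartheta\min(Y_1,Y_2)<0$. Then $m(y)=\vartheta f(-\vartheta y)$ for $y<0$, and $m(y)=f(-y/\vartheta)/\vartheta$ for $y>0$. Let $f(y)\propto e^{\kappa y}$ on $[-1,\vartheta]$, where $\kappa=3\varepsilon/2+O(\varepsilon^2)$ makes the mean zero. Expanding gives
$$m(-1+)=\tfrac12+\tfrac\varepsilon2+O(\varepsilon^2),\qquad \mathbb Em(Y)=\tfrac12+\tfrac\varepsilon4+O(\varepsilon^2).$$
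For small $\varepsilon$ and $t$ slightly above $-1$, (4) shows that the convex map $y\mapsto y+s[t-y]_+$ lowers the miss probability for small $s>0$. This example concerns monotonicity only. Whether the exponential distribution is least favourable for Student's statistic at every $n$ remains open.

## References

[1] J. Duchi, P. Glynn and H. Namkoong, "Statistics of robust optimization: A generalized empirical likelihood approach," *Math. Oper. Res.*, 2021.

[2] H. Lam, "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization," *Oper. Res.*, 2019.

[3] P. Coppens and P. Patrinos, "Ordered risk minimization: Learning more from less data," arXiv:2303.09196, 2023.

[4] R. Bahadur and L. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, 1956.

[5] N. Gaffke, "Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable," *Math. Methods Statist.*, 2005.

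[6] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, "A triply efficient finite-sample confidence interval for bounded means," arXiv:2607.18661, 2026.

[7] Y. Zhu and J. Duchi, "Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality," arXiv:2609.05360, 2026.

[8] A. Ramdas and D. Martinez-Taboada, "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058, 2026.

[9] R. Barlow and F. Proschan, "Tolerance and confidence limits for classes of distributions based on failure rate," *Ann. Math. Statist.*, 1966.

[10] L. Dümbgen, P. Kolesnyk and R. Wilke, "Bi-log-concave distribution functions," *J. Statist. Plann. Inference*, 2017.

[11] G. Walther, A. Ali, X. Shen and S. Boyd, "Confidence bands for a log-concave density," *J. Comput. Graph. Statist.*, 2022.

[12] W. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

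[13] H. Hotelling, "The behavior of some standard statistical tests under nonstandard conditions," *Proc. Fourth Berkeley Symp.*, 1961.

[14] B. Efron, "Student's t-test under symmetry conditions," *J. Amer. Statist. Assoc.*, 1969.

[15] P. Hall, "Edgeworth expansion for Student's t statistic under minimal moment conditions," *Ann. Probab.*, 1987.

[16] S. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, 1996.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[18] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, 1963.

[19] W. Whitt, "Uniform conditional variability ordering of probability distributions," *J. Appl. Probab.*, 1985.

[20] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[21] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

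[22] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, 2016.

## Appendix A: Preliminaries

We work in the setting of Proposition 8. Constants $c,C>0$ do not depend on $n$. Substituting $\mu=(\mathbf 1+w)/n$ gives
$$\sqrt n\,\rho_{r_n}(\sqrt n\,v)=\sum_iv_i+D(v),$$
where
$$D(v)=\max\Big\{\langle w,v\rangle:\ \sum_iw_i=0,\ \sum_i\phi(1+w_i)\le r_n^2/2\Big\}.$$
The function $D$ is nonnegative, convex and positively homogeneous, and it is unchanged by adding multiples of $\mathbf 1$. By (11), it is $C$-Lipschitz for the Euclidean norm. Let $\chi$ be the convex conjugate of $\phi(1+\cdot)$. It is smooth near zero, with $\chi(x)=x^2/2+O(|x|^3)$.

**Lemma 11.** *There is $\varepsilon_0>0$ such that, for large $n$, $D$ is smooth near every $v$ with $\sum_iv_i=0$, $\|v\|_2=1$ and $\|v\|_\infty\le\varepsilon_0$. Its derivatives at $v$ of orders one to four have Euclidean operator norm at most $C$.*

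*Proof.* For $\sigma>0$, put $x_i=(v_i-\theta/\sqrt n)/\sigma$ and
$$H(v,\theta,\sigma)=\sigma r_n^2/2+\sigma\sum_i\chi(x_i).$$
Fenchel's inequality gives $D\le H$. Equality holds at any stationary point in $(\theta,\sigma)$, because $w_i=\chi'(x_i)$ is then feasible and attains $H$.

Consider the box $|\theta|\le1$, $1/(2r)\le\sigma\le2/r$. There $\|x\|_2\le C$ and $\|x\|_\infty\le C(\varepsilon_0+n^{-1/2})$. As a function of $(\theta,\sigma)$, $H$ is therefore within $C(\varepsilon_0+n^{-1/2})$ in $C^2$ of
$$\sigma r_n^2/2+(1+\theta^2)/(2\sigma).$$
This function has a nondegenerate minimum at $(0,1/r_n)$. For small $\varepsilon_0$, it follows that $H$ has a stationary point in the box with a uniformly positive definite Hessian in $(\theta,\sigma)$.

The gradient of $x\mapsto\sum_i\chi(x_i)$ has norm at most $C\|x\|_2$, and its higher derivatives are diagonal with bounded entries. So the derivatives of $H$ up to order five are bounded independently of $n$. The implicit function theorem completes the proof. ∎

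The limiting effect of one observation of size $a\sqrt n$ is described by
$$G(a)=\max\big\{at+\sqrt{r^2-2\phi(t)}:\ \phi(t)\le r^2/2\big\}.\tag{15}$$

**Lemma 12.** *Let $U_n=\sum_{j\ge2}Y_j/\sqrt n$, which is asymptotically standard normal. Then*
$$\sqrt n\,\rho_{r_n}(a\sqrt n,Y_2,\dots,Y_n)-U_n\to G(a)$$
*in probability, locally uniformly in $a$. The function $G$ is differentiable, and $G(0)=r$. The function $M(a)=G'(a)\Phi'(G(a))$ is smooth near zero and satisfies $M(0)>0$, $M''(0)<0$, and $M(a)<M(0)$ for $a\ne0$.*

*Proof.* Put $v_j=Y_j/\sqrt n$ for $j\ge2$. Fourth moments are bounded, so the central limit theorem applies to $U_n$, and $\sum_jv_j^2\to1$ and $\max_j|v_j|\to0$ in probability.

For feasible $w$, write $t=1+w_1$ and $\beta=r_n^2/2-\phi(t)$. For each fixed $\sigma>0$, Fenchel's inequality gives
$$\sum_{j\ge2}w_jv_j\le\sigma\beta+\sigma\sum_{j\ge2}\chi(v_j/\sigma)=\sigma\beta+\frac1{2\sigma}+o_{\mathbb P}(1).$$
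Finitely many values of $\sigma$ approximate the infimum $\sqrt{2\beta}$ uniformly for bounded $\beta\ge0$. The value (15) is concave in $r^2$, hence continuous for $r>0$. This gives the upper bound.

For the lower bound, fix $t$ and $\lambda\ge0$ with $\lambda^2<r^2-2\phi(t)$. Take $w_1=t-1$ and $w_j=\lambda(v_j-\bar v)-w_1/(n-1)$, where $\bar v=U_n/(n-1)$. This vector is feasible with probability tending to one, and $\sum_{j\ge2}w_jv_j\to\lambda$. Local uniformity follows because $D$ is Lipschitz.

The objective in (15) is strictly concave, since $\phi$ is convex and not constant on any interval. Its maximizer $t$ is thus unique, and $G'(a)=t$. At $a=0$ we have $t=1$, so $G(0)=r$ and $M(0)=\Phi'(r)$. The implicit function theorem shows that $G$ is smooth near zero.

If $t\le0$, then $M(a)\le0$. If $t>0$, then $\lambda=\sqrt{r^2-2\phi(t)}$ is positive, since otherwise moving $t$ towards $1$ would increase the objective at an infinite rate. Stationarity gives $a\lambda=\phi'(t)$. By (10),
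$$G(a)^2=(at+\lambda)^2=r^2+a^2t^2+2\big(t\phi'(t)-\phi(t)\big)\ge r^2+a^2t^2+2\log t.$$
Hence $M(a)\le M(0)e^{-a^2t^2/2}$, which proves the remaining claims. ∎

## Appendix B: Proof of Proposition 8

We split a smooth component off the density, a standard device in local limit theory (see, for example, [22]).

*Splitting.* By (1), the density $f$ of $Y^{(n)}$ is at most $C$, and it is at least $c$ on an interval of length $c$ inside $[-C,C]$. We can therefore write $f=pg+(1-p)\tilde f$. Here $p\in(0,1/2]$ is fixed, $g$ is a translate of a fixed density proportional to $[1-(y/c)^2]_+^{10}$, and $\tilde f\le2f$ is a density. Generate $Y_2,\dots,Y_n$ from this mixture, and let $S$ be the set of indices drawn from $g$.

If $S\neq\emptyset$, put $e=\mathbf 1_S/\sqrt n$ and write $(Y_2,\dots,Y_n)=X+Te$ with $X\perp e$. Call $(S,X)$ the *line*, and let $\gamma$ be the conditional density of $T$ given the line. For $1\le j\le4$, put $\xi_j=\gamma^{(j)}(T)/\gamma(T)$. This is the $j$th derivative of $g^{\otimes S}$ in direction $e$, divided by $g^{\otimes S}$.

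Expanding this derivative gives $n^{-j/2}$ times a sum of products of the variables $g^{(l)}(Y_i)/g(Y_i)$, $l\ge1$, which are centred and square integrable. Products over different index sets are orthogonal, and there are at most $Cn^j$ index sets. Hence
$$\mathbb E[\xi_j^2\mid S]\le C,\qquad \|\gamma^{(j-1)}\|_\infty\le\|\gamma^{(j)}\|_1=\mathbb E\big[|\xi_j|\,\big|\,\text{line}\big].\tag{16}$$

Define the convex function $R(a,t)=\sqrt n\,\rho_{r_n}(a\sqrt n,X+te)$. Since $D$ is Lipschitz, all its subgradients satisfy
$$|\partial_aR|\le C,\qquad\partial_tR=|S|/n+O(n^{-1/2}).\tag{17}$$
Suppose that $|S|\ge pn/2$. For large $n$, the function $R(a,\cdot)$ has a unique zero $\tau(a)$, which is concave and $C$-Lipschitz in $a$. The conditional miss probability is $\int_{-\infty}^{\tau(a)}\gamma$. The line therefore contributes $-\tau'(a)\gamma(\tau(a))$ to $M_n(a)$, where we take right derivatives.

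*Part 1.* Fix a small $\varepsilon_1>0$, to be chosen in Part 2. Call the line *good* if
$$|S|\ge pn/2,\qquad\sum_{j\in S}(Y_j-\bar Y_S)^2\ge c_1n,\qquad\max_{j\notin S}|Y_j|\le\varepsilon_1\sqrt n.$$
Here $\bar Y_S$ is the average over $S$, and $c_1$ is $p/4$ times the variance of $g$. All three conditions depend only on the line. Put
$$M_n^\circ(a)=-\mathbb E\big[\mathbf 1_{\rm good}\,\tau'(a)\gamma(\tau(a))\big].$$
This is uniformly bounded by (16). We bound the contributions of the other lines in turn.

- The first condition fails with exponentially small probability. Lemma 1, applied conditionally on $S$, bounds the contribution by a polynomial in $n$ times this probability.
- When the first condition holds, the second fails with exponentially small probability, by Hoeffding's inequality. The contribution is exponentially small by (16) and Cauchy–Schwarz.
- Given $S$, the third condition is independent of $\xi_1$ and fails with probability at most $Cn(\varepsilon_1\sqrt n)^{-5}$. By (16), the contribution is $O(n^{-3/2})$.

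Thus $\|M_n-M_n^\circ\|_\infty=O(n^{-3/2})$.

*Part 2.* On a good line, let $|a|\le\varepsilon_1$ and let $t$ lie in the support of $\gamma$. After centring, the vector $(a,(X+te)/\sqrt n)$ has Euclidean norm at least $\sqrt{c_1}$ and maximum norm at most $2\varepsilon_1$. Choose $\varepsilon_1\le\varepsilon_0\sqrt{c_1}/2$. Lemma 11 and homogeneity then bound the derivatives of $R$ of orders one to four.

By (17), the derivatives of $\tau$ of these orders are bounded wherever $\tau(a)$ lies in the support of $\gamma$. At other values of $a$, the conditional miss probability is locally constant. By (16), the functions
$$a\mapsto\mathbb P[\text{good},\ R(a,T)<0]$$
are therefore bounded in $C^4[-\varepsilon_1,\varepsilon_1]$. By Lemma 12, they converge pointwise to $\Phi(-G(a))$. The Arzelà–Ascoli theorem upgrades this to convergence in $C^3$. Hence $M_n^\circ\to M$ in $C^2$, and $M''(0)<0$ by Lemma 12.

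*Part 3.* It suffices to show that $\limsup M_n^\circ(a_n)<M(0)$ whenever $a_n\to a\in[-\infty,\infty]\setminus\{0\}$. For $\eta>0$ and any $t_0$,
$$\gamma(t_0)\le\int_{t_0-\eta}^{t_0+\eta}\Big(\frac{\gamma}{2\eta}+|\gamma'|\Big).$$
Let $\Omega_n$ be the event that the line is good and $|T-\tau(a_n)|\le\eta$. Then
$$M_n^\circ(a_n)\le\mathbb E\Big[\mathbf 1_{\Omega_n}\,[-\tau'(a_n)]_+\Big(\frac1{2\eta}+|\xi_1|\Big)\Big].\tag{18}$$
On $\Omega_n$, (17) gives $|R(a_n,T)|\le(p+o_{\mathbb P}(1))\eta$. The directional derivative of $R$ along $(1,\tau'(a_n))$ vanishes, so $-\tau'(a_n)=\partial_aR/\partial_tR$ for some subgradient at $(a_n,\tau(a_n))$. The denominator tends to $p$ in probability.

If $a=+\infty$, then $R(a_n,T)\ge a_n+U_n\to\infty$ in probability. So $\mathbb P[\Omega_n]\to0$, and the right side of (18) tends to zero.

If $a=-\infty$, convexity gives $\partial_aR\le R(0,\tau(a_n))/|a_n|$. The numerator is bounded in probability on $\Omega_n$, and $\tau'$ is bounded. Again the right side of (18) tends to zero.

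Finally, let $a$ be finite. On $\Omega_n$, replacing $T$ by $\tau(a_n)$ changes $D$ by $O(\eta/\sqrt n)$. By Lemma 12, the convex functions $R(\cdot,\tau(a_n))-R(0,\tau(a_n))$ converge there in probability to $G-G(0)$. Since $G$ is differentiable, $\partial_aR\to G'(a)$ in probability on $\Omega_n$. Also $R(a_n,T)$ converges in distribution to $U+G(a)$, where $U$ is standard normal. From (18), (16) and Cauchy–Schwarz,
$$\limsup_nM_n^\circ(a_n)\le[G'(a)]_+\,\frac{\mathbb P[|U+G(a)|\le p\eta]}{2p\eta}+C\sqrt\eta.$$
As $\eta\to0$, the right side tends to $[M(a)]_+$, which is less than $M(0)$ by Lemma 12. ∎
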